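\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathcal A}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fs}{\mathfrak s}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent{\sc Proof}~: }
\newcommand{\Step}[1]{\smallskip\noindent\underline{Step #1~:} }
\newcommand{\End}{\quad$\Box$\medskip}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\begin{center}
{\Large Ordinary American options determine multiple stopping\\[3pt]
when copies of the underlying do not collide}
\end{center}
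\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An optimal double stopping problem is known to reduce to a one stopping time problem for a new reward, which has to be computed from the model. We look for a reduction whose rewards are fixed in advance and depend only on the current time and state. Let $X$ be a continuous process in an arbitrary filtration. Suppose that two copies of $X$, conditionally independent given the information at any fixed time, never meet afterwards. We prove that the values $\sup_\tau E[f(\tau,X_\tau)]$ then determine the adapted distribution of $X$, hence the value of every multiple stopping problem with a bounded continuous path-dependent reward. On a tight family of models in which the copies separate uniformly, each such value is a uniform limit of linear combinations of Bermudan values with state-dependent rewards. Separation holds for It\^o processes of dimension at least two with pathwise bounded drift and positive definite H\"older covariance. The identification extends to one asset with nondegenerate stochastic volatility. Without separation both conclusions can fail.
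\end{abstract}

\noindent{\bf Key words~:} Optimal stopping; optimal multiple stopping; American options; adapted distribution; branching processes; exchange option.

\medskip
\noindent{\bf AMS subject classifications~:} 60G40, 60G07, 91G20.

\section*{Introduction}

This work concerns the following question. Do the values of ordinary one stopping time problems on a process $X$ determine the values of the problems with several stopping times? In financial terms, do the prices of the American options paying $f(\tau,X_\tau)$ determine the price of an option with two exercise times, such as the exchange option paying $(X^1_{\tau_1}-X^2_{\tau_2})^+$?

Kobylanski, Quenez and Rouy-Mironescu \cite{KQR1,KQR2} reduced a multiple stopping problem to a single one for a {\em new reward}. That reward is made of conditional expectations, so it is available only once the probability and the filtration are known. The same holds for the dual representation of \cite{BSZ}.

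For European options on one asset, the information carried by prices is well understood: it consists of the marginal laws \cite{BL}. American prices depend on more than the law of the whole path, because the filtration matters \cite{HN,BBP}. The relevant invariant is the {\em adapted distribution} of Hoover and Keisler \cite{HK}. For natural filtrations, optimal stopping values generate the adapted weak topology, in discrete time \cite{BBBE} and for continuous processes \cite{BBPSZ}. These results use all path-dependent rewards, which give the law of $X$ directly. The existence of a filtered model fitting given American prices is studied in \cite{FT}. Here the filtration is arbitrary, $X$ need not be Markov, and the rewards have no memory of the path.

Call a model {\em separating} if two copies of $X$, conditionally independent given $\F_s$, never meet after $s$. For $X$ continuous and $\psi$ bounded and continuous, put
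$$v_\psi=\sup_{\tau_1,\dots,\tau_d}E[\psi(\tau_1,\dots,\tau_d,X)].$$
We prove the following.
\begin{itemize}
\item {\em Reduction} (Theorem \ref{Tred}). Let $\M$ be a tight, uniformly separating family of models and let $\eps>0$. There are Bermudan values $b_1,\dots,b_m$, with rewards depending only on time and state, and constants $c_i$ such that $|v_\psi-\sum c_ib_i|\le\eps$ in every model of $\M$. The rewards and the constants are the same for all these models.
\item {\em Identification} (Theorem \ref{Tid}). The values $\sup_\tau E[f(\tau,X_\tau)]$ of a separating model determine its adapted distribution among all continuous models.
\item Both results apply to the family of all markets with at least two assets, given initial prices, and given ellipticity and H\"older bounds on the covariance (Theorem \ref{Tex}). Identification also holds for one asset, when the price and its spot variance form a nondegenerate planar It\^o process with H\"older covariance and pathwise bounded drift (Theorem \ref{Tsv}).
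\item Without separation, both results can fail for continuous martingales, and for every $d$ the problems with $d$ stopping times do not determine those with $d+1$ (section 2.4).
\end{itemize}

The key point is that, when the conditional laws of $X_t$ have no atoms, American values describe exactly a system of branching copies of $X$ whose genealogy has been erased (Theorem \ref{Ttr}). If the copies do not collide, the genealogy can be read back from their positions.

Three ideas are borrowed. The expansion of a polynomial recursion over trees goes back at least to McKean \cite{McK}. The second moment estimate of section 1 is that of the leftover hash lemma \cite{ILL}. The recovery of a genealogy from positions was studied for super-Brownian motion by Barlow and Perkins \cite{BP}.

The reduction approximates prices, not payoffs. Its constants have both signs, and we obtain no practical bound on their size or number. The case of one asset with an arbitrary positive H\"older volatility is left open.

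\medskip
Section 1 extracts polynomial recursions from one stopping time problems. Section 2 treats multiple stopping. Section 3 is devoted to the exchange option and to stochastic volatility.

\medskip
Fix $T>0$ and a Polish space $(\X,\rho)$, and put $\C=C([0,T],\X)$. A {\em model} $M=(\Omega,\F,(\F_t),P,X)$ is a filtered space satisfying the usual conditions, with a continuous adapted $\X$-valued process. The $\sigma$-field $\F_0$ need not be trivial. Stopping times take their values in $[0,T]$. The value $v_\psi(M)$ is defined for $\psi\in C_b([0,T]^d\times\C)$. The {\em American values} are
$$u_f(M)=\sup_\tau E[f(\tau,X_\tau)],\qquad f\in C_b([0,T]\times\X).$$
A {\em Bermudan value} $b(M)$ is obtained by restricting $\tau$ to dates $t_0<\dots<t_n$, with reward $f_j(X_{t_j})$ at $t_j$, where $f_j\in C_b(\X)$. A family $\M$ of models is {\em tight} if the laws of $X$ on $\C$ are tight. We denote by $\B(\M)$ the closure of the linear span of the Bermudan values for uniform convergence on $\M$.

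We often use the following consequence of partitions of unity. If $\Phi\in C_b(\X^k)$ and $K\subset\X$ is compact, then $\Phi$ is a uniform limit on $K^k$ of finite sums of products $a_1(x_1)\cdots a_k(x_k)$, $a_i\in C_b(\X)$, these sums being bounded by $\|\Phi\|_\infty$ everywhere. On a tight family we may therefore {\em reduce to products}.

\section{The one stopping time problem and polynomial recursions}

Let $\mu_s$ be the conditional law of the path $X$ given $\F_s$. An {\em $s$-pair} is a pair of paths $(X,X')$ with law $P_s=E[\mu_s\otimes\mu_s]$. The two paths agree on $[0,s]$.

\begin{Definition}
A family $\M$ is {\em uniformly separating} if, for all $s<t\le T$,
$$\lim_{\eta\downarrow0}\ \sup_{M\in\M}P_s\Big(\min_{u\in[t,T]}\rho(X_u,X'_u)\le\eta\Big)=0 .$$
It is {\em uniformly diffuse} if this holds with $\rho(X_t,X'_t)$ in place of the minimum. A model $M$ is {\em separating} (resp. {\em diffuse}) if $\{M\}$ has the corresponding property.
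\end{Definition}

Thus $M$ is separating when $s$-pairs a.s. never meet on $]s,T]$. It is diffuse when the conditional law of $X_t$ given $\F_s$ has no atom for $s<t$.

\begin{Lemma}\label{LAB}
Two models have the same American values if and only if they have the same Bermudan values.
\end{Lemma}

\Proof Rounding stopping times up to a fine grid shows that $u_f$ is a limit of Bermudan values.

Conversely, let $b$ be a Bermudan value. After adding a constant, assume $f_j\ge0$. For small $h$, put $f^h(t,x)=\sum_jf_j(x)(1-|t-t_j|/h)^+$, and let $b^h$ have the rewards $f_j$ at the dates $(t_j+h)\wedge T$. Replace a stopping time by the next of these dates, or by the last one if there is no next one. The continuity of $X$ gives
$$b\le u_{f^h}\le b^h+o(1)\qquad(h\downarrow0).$$
By backward induction and the right continuity of the filtration, $b^h\to b$.\End

\begin{Lemma}\label{Lpair}
If $M$ is diffuse and $M'$ has the same American values, then $M'$ is diffuse.
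\end{Lemma}

\Proof Let $s<t$, $a\in C_b(\X)$, $A=\|a\|_\infty$ and $Z=E[a(X_t)|\F_s]$. Both $E[Z]$ and $E[c\vee Z]$ are Bermudan values, and
$$Z^2=2\int_{-A}^A(c\vee Z)\,dc-2AZ-A^2 .$$
Hence $E_s[a(X_t)a(X'_t)]=E[Z^2]$ is the same in both models. By polarization, so is the law of $(X_t,X'_t)$ under $P_s$.\End

Given dates $t_0<\dots<t_n$, a function $g\in C_b(\X)$ and functions $G_j(x,y)$, consider the recursion
\begin{equation}\label{rec}
Y_n=g(X_{t_n}),\qquad Z_j=E[Y_{j+1}|\F_{t_j}],\qquad Y_j=G_j(X_{t_j},Z_j),\qquad R_G(M)=E[Y_0].
\end{equation}
Bermudan values correspond to $G_j(x,y)=f_j(x)\vee y$. The recursion is {\em polynomial} if each $G_j$ is a polynomial in $y$ with coefficients in $C_b(\X)$.

\begin{Theorem}\label{Tpol}
Suppose that $\M$ is tight and uniformly diffuse. Then $R_G\in\B(\M)$ for every polynomial recursion.
\end{Theorem}

\Proof We first treat mixtures of maxima, and then pass to polynomials by interpolation.

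\Step1 Suppose that
\begin{equation}\label{mix}
G_j(x,y)=\int_0^1 q_j(x,u)\vee y\ du ,
\end{equation}
where $q_j$ is bounded and continuous, with a modulus of continuity in $u$ that does not depend on $x$. We show that $R_G\in\B(\M)$ by letting the state itself draw the variable $u$.

Fix $\eps,\eta>0$. Let $K$ be a compact set that contains the whole path with probability at least $1-\eps$ in every model. Choose continuous functions $\chi_0,\dots,\chi_N$ such that $\sum\chi_l^2=1$, $\chi_0=0$ on $K$, and $\chi_1,\dots,\chi_N$ have supports of diameter at most $\eta$. Let $d\gamma$ be the standard Gaussian measure on $\R^{N+1}$, let $\mathcal N$ be the normal distribution function, and put
$$U_\gamma(x)=\mathcal N\Big(\sum_l\gamma_l\chi_l(x)\Big),\qquad f_j^\gamma(x)=q_j(x,U_\gamma(x)).$$
Under $d\gamma$, the variable $U_\gamma(x)$ is uniform on $[0,1]$. Moreover $U_\gamma(x)$ and $U_\gamma(x')$ are independent when $x,x'\in K$ and $\rho(x,x')>\eta$.

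Let $b_\gamma$ be the Bermudan value with rewards $f_0^\gamma,\dots,f_{n-1}^\gamma,g$, and let $Z_j^\gamma$ be its continuation values. The functions $\gamma\mapsto b_\gamma(M)$ are uniformly bounded and equicontinuous, so $\int b_\gamma\,d\gamma\in\B(\M)$. Put
$$\delta_j^\gamma(x,z)=f_j^\gamma(x)\vee z-G_j(x,z),\qquad \Delta_j=\delta_j^\gamma(X_{t_j},Z_j).$$
Since $z\mapsto c\vee z$ is $1$-Lipschitz, we have for $1\le j<n$
$$E|Z^\gamma_{j-1}-Z_{j-1}|\le E|Z^\gamma_j-Z_j|+E\big|E[\Delta_j|\F_{t_{j-1}}]\big| .$$
Also $Z^\gamma_{n-1}=Z_{n-1}$ and $|b_\gamma-R_G-E[\Delta_0]|\le E|Z_0^\gamma-Z_0|$.

For fixed $(x,z)$, the variable $\delta_j^\gamma(x,z)$ is centered under $d\gamma$, and $Z_j$ does not depend on $\gamma$. In particular $\int E[\Delta_0]\,d\gamma=0$. Write the square of $E[\Delta_j|\F_{t_{j-1}}]$ as a double integral against the conditional law of $(X_{t_j},Z_j)$, and integrate in $\gamma$ first. The pairs with $x,x'\in K$ and $\rho(x,x')>\eta$ contribute nothing. Thus, with $C$ depending only on the bounds of $g$ and the $q_j$,
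$$\Big|\int b_\gamma\,d\gamma-R_G\Big|\le C\sum_{j=1}^{n-1}\Big(2\eps+P_{t_{j-1}}\big(\rho(X_{t_j},X'_{t_j})\le\eta\big)\Big)^{1/2}.$$
The right hand side tends to $0$ with $\eps$ and $\eta$, uniformly on $\M$.

\Step2 Let the $G_j$ be polynomials of degree at most $m$, with $m\ge2$. For $A>0$, let $O_A$ be the set of polynomials $p$ of degree at most $m$ such that $p(A)>A$, and $p''>0$ and $0<p'<1$ on $[-A,A]$. This set is open. It contains $p_A(y)=2A+y/2+y^2/(8A)$, and $|p_A|<3A$ on $[-A,A]$. For $p\in O_A$ put
$$Q(p,u)=\begin{cases}-A&\text{if }u\le p'(-A),\\ (p')^{-1}(u)&\text{if }p'(-A)\le u\le p'(A),\\ A+2(p(A)-A)\dfrac{u-p'(A)}{(1-p'(A))^2}&\text{if }u\ge p'(A).\end{cases}$$
The function $Q$ is continuous. For $|y|\le A$ we have $p(y)=\int_0^1Q(p,u)\vee y\,du$, since both sides have the same derivative and agree at $A$.

Take $A_{n-1}>\|g\|_\infty$ and $A_{j-1}=3A_j$, and put
$$G_j^\lambda(x,\cdot)=(1-\lambda)p_{A_j}+\lambda G_j(x,\cdot).$$
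For small $|\lambda|$, these polynomials stay in a compact subset of $O_{A_j}$ as $x$ varies, and they are bounded by $3A_j$ on $[-A_j,A_j]$. Then $|Z_j|\le A_j$ in the recursion for $G^\lambda$, which is therefore of the form (\ref{mix}). By step 1, $R_{G^\lambda}\in\B(\M)$ for small $|\lambda|$.

In every model, $R_{G^\lambda}$ is a polynomial in $\lambda$ of degree at most $(m+1)^n$. Lagrange interpolation expresses its value $R_G$ at $\lambda=1$ as a fixed linear combination of its values at small $\lambda$.\End

\section{The multiple stopping times problem}

\subsection{Branching copies and their traces}

A {\em tree} on the dates $t_0<\dots<t_n$ is a finite rooted ordered tree $\ft$ of height at most $n$. Generation $j$ is attached to the date $t_j$. The {\em type} of a vertex $w$ consists of its generation and its number $r(w)$ of children. The tree is {\em full} if all its leaves are in generation $n$.

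For $w$ in generation $j$, define a random probability measure $\nu_w$ on the families of paths indexed by the leaves descending from $w$:
$$\nu_w=\mu_{t_j}\ \text{ if $w$ is a leaf},\qquad \nu_w=\bigotimes_{c\text{ child of }w}E[\nu_c|\F_{t_j}]\ \text{ otherwise.}$$
These conditional expectations of random measures exist because $\C$ is Polish. Put $P_\ft=E[\nu_{\rm root}]$.

Under $P_\ft$, each leaf carries a path with the law of $X$. Two leaves whose last common ancestor is in generation $j$ carry a $t_j$-pair. Hence a vertex $w$ of generation $j$ has a well defined {\em position} $\xi_w$, the common value at $t_j$ of the paths descending from it.

A date can be {\em inserted} by placing a vertex with one child on each edge that crosses this date, or above the root if the date precedes $t_0$. By the tower property, this does not change $P_\ft$.

\begin{Definition}
For a tree $\ft$ and $\Phi\in C_b(\X^\ft)$, the {\em trace} is
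$$\Tr_\ft(\Phi)=\sum_{(\fs,\pi)}E_\fs\big[\Phi\big((\xi_{\pi(w)})_{w\in\ft}\big)\big].$$
The sum runs over all trees $\fs$ on the same dates and all type-preserving bijections $\pi:\ft\to\fs$.
\end{Definition}

The bijections need not preserve the edges. Traces thus record where the particles are at each date and how many children they have, but not which particles are these children.

\begin{Theorem}\label{Ttr}
If $\M$ is tight and uniformly diffuse, then $\B(\M)$ is the closed linear span of the traces. If $M$ is diffuse, then a model $M'$ has the same American values as $M$ if and only if it has the same traces.
\end{Theorem}

\Proof Let $G_j(x,y)=\sum_ra_{j,r}(x)y^r$ and $g=a_{n,0}$. Expanding the powers in (\ref{rec}) gives the finite sum
\begin{equation}\label{exp}
R_G=\sum_\fs E_\fs\Big[\prod_{w\in\fs}a_{{\rm type}(w)}(\xi_w)\Big].
\end{equation}
Fix $\ft$ and $\Phi(x)=\prod_{w\in\ft}a_w(x_w)$. Take $a_{j,r}=\sum z_wa_w$, where the sum is over the vertices of $\ft$ of type $(j,r)$ and the $z_w$ are real parameters. Then (\ref{exp}) is a polynomial in $(z_w)$ whose degree is bounded independently of the model. Its coefficient of $\prod_wz_w$ is $\Tr_\ft(\Phi)$. By interpolation and Theorem \ref{Tpol}, this coefficient belongs to $\B(\M)$. A general $\Phi$ reduces to products.

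Conversely, group the trees in (\ref{exp}) according to their numbers of vertices of each type. Each group gives a constant multiple of a trace. By the Weierstrass theorem applied to $(c,y)\mapsto c\vee y$, a Bermudan value is a uniform limit of polynomial recursions on the same dates. It is therefore a uniform limit of linear combinations of traces on these dates, with no assumption on the models.

The last assertion follows by taking $\M=\{M,M'\}$ and using Lemmas \ref{LAB} and \ref{Lpair}.\End

\subsection{Recovery of the genealogy}

\begin{Proposition}\label{Pgen}
Suppose that $\M$ is tight and uniformly separating. Then $E_\ft[\Phi(\xi)]\in\B(\M)$ for every full tree $\ft$ and every $\Phi\in C_b(\X^\ft)$.
\end{Proposition}

\Proof We may assume $n\ge1$. Let $L$ be the number of leaves of $\ft$, and let $N$ be the number of trees $\fs$ occurring in $\Tr_\ft$. These trees are full and have $L$ leaves. Inserting dates changes neither $L$ nor $N$, since every inserted vertex has exactly one child. Fix $\eps>0$.

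\Step1 We insert dates so as to obtain $t_0=s_0<\dots<s_k=t_n$, and numbers $\eta_i>0$ for $1\le i<k$, such that in every model
\begin{align}
&P\big(\rho(X_{s_i},X_{s_{i+1}})>\eta_i\text{ for some }1\le i<k\big)\le\eps,\label{a}\\
&P_\ft\big(\text{two distinct vertices of some generation $1\le i<k$ are within }5\eta_i\big)\le\eps.\label{b}
\end{align}
Here and below, distances between vertices are those between their positions.

Start from any $t'_0\in\,]t_0,t_1[$. Suppose that $t'_j\in\,]t_j,t_{j+1}[$ has been chosen. Uniform separation gives $\eta^{(j)}>0$ such that
$$P_{t_l}\Big(\min_{[t'_j,T]}\rho(X,X')\le5\eta^{(j)}\Big)\le\frac{\eps}{nL^2}\qquad\text{for all }l\le j.$$
Tightness gives $h>0$ such that, with probability at least $1-\eps/n$, the path oscillates by at most $\eta^{(j)}$ on every interval of length $h$. Subdivide $[t'_j,t_{j+1}]$ with mesh at most $h$, and put $\eta_i=\eta^{(j)}$ for the dates $s_i$ of this subdivision. If $j+1<n$, choose $t'_{j+1}\in\,]t_{j+1},t_{j+2}[$ within $h$ of $t_{j+1}$, and continue. No date is placed in $]t_j,t'_j[$, where newly born copies may still be very close.

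Inequality (\ref{a}) is clear. Two distinct vertices at a date in $[t'_j,t_{j+1}]$ have branched at some $t_l$ with $l\le j$, which gives (\ref{b}).

\Step2 From now on $\ft$ includes the inserted vertices. Choose a continuous function $\chi:\X^\ft\to[0,1]$ with the following two properties, in which $i$ ranges over $1\le i<k$.
\begin{itemize}
\item $\chi=1$ if the vertices of each generation $i$ are at least $5\eta_i$ apart, and each is within $\eta_i$ of all its children.
\item $\chi=0$ unless the vertices of each generation $i$ are more than $4\eta_i$ apart, and each is at distance less than $2\eta_i$ from all its children.
\end{itemize}
Fix $\fs$ and the positions of its vertices, and suppose that $\chi(\xi\circ\pi)\ne0$. Let $w$ be a vertex of $\ft$ in generation $1\le i<k$, and let $c$ be one of its children. Then
\begin{equation}\label{uniq}
\pi(w)\text{ is the only vertex of generation $i$ of $\fs$ at distance less than $2\eta_i$ from }\pi(c).
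\end{equation}
Hence $\pi$ is determined by its restriction to the leaves. At most $L!$ bijections contribute, however many dates were inserted.

By (\ref{a}), outside an event of $P_\fs$-probability at most $L\eps$, every vertex of $\fs$ in generation $1\le i<k$ is within $\eta_i$ of its children. Then (\ref{uniq}) shows that $\pi(w)$ is the parent of $\pi(c)$. The same holds trivially when $w$ is the root. So $\pi$ is an isomorphism of rooted trees.

When $\pi$ is an isomorphism, the law of $\xi\circ\pi$ under $P_\fs$ is the law of $\xi$ under $P_\ft$. Let $\kappa\ge1$ be the number of pairs $(\fs,\pi)$ for which $\pi$ is an isomorphism. We obtain
$$\big|\Tr_\ft(\Phi\chi)-\kappa E_\ft[\Phi\chi]\big|\le N\,L!\,L\,\eps\,\|\Phi\|_\infty .$$
By (\ref{a}) and (\ref{b}), we also have $|E_\ft[\Phi\chi]-E_\ft[\Phi]|\le(L+1)\eps\|\Phi\|_\infty$. Since $\Tr_\ft(\Phi\chi)\in\B(\M)$ by Theorem \ref{Ttr}, the result follows.\End

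\subsection{Reduction to one stopping time problems}

Following \cite{HK}, an {\em adapted function} is an expression $H$ built in finitely many steps from the variables $\varphi(X_{s_1},\dots,X_{s_k})$, $\varphi\in C_b(\X^k)$. Each step is a composition with a continuous function of finitely many real variables, or a conditional expectation at a deterministic time. Two models have the same {\em adapted distribution} if $E[H]$ is the same in both for every $H$.

\begin{Lemma}\label{Lad}
Let $\M$ be tight. Uniformly on $\M$, each $v_\psi$ is a limit of expectations of adapted functions. Each such expectation is a uniform limit of linear combinations of quantities $E_\ft[\Phi(\xi)]$ with $\ft$ full.
\end{Lemma}

\Proof \Step1 By tightness and uniform continuity on compact sets, rounding all stopping times up to a fine grid $t_0<\dots<t_n=T$ changes $v_\psi$ by a uniformly small amount. By the Stone--Weierstrass theorem and truncation, we may also assume that, for each $d$-tuple $\theta$ of grid dates, $\psi(\theta,X)$ is a bounded continuous function of finitely many values of $X$.

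We then use the discrete form of the reduction of \cite{KQR1,KQR2}. Let $\theta$ record the exercise dates used before $t_j$, with the symbol $*$ for an unused right. Let $J_n(\theta)$ be $\psi(\theta,X)$ with every $*$ replaced by $T$, and put
$$J_j(\theta)=\max_{\theta'}E[J_{j+1}(\theta')|\F_{t_j}].$$
Here $\theta'$ is obtained from $\theta$ by replacing some of the symbols $*$, possibly none, by $t_j$. The value on the grid is $E[J_0(*,\dots,*)]$, and $J_0(*,\dots,*)$ is an adapted function.

\Step2 Let $t_0<\dots<t_n$ now contain all the dates occurring in an adapted function $H$. Let $\A_n$ be the span of the products $\prod_ja_j(X_{t_j})$ with $a_j\in C_b(\X)$. Let $\A_j$ be the algebra generated by $E[\A_{j+1}|\F_{t_j}]$, and let $\A$ be the span of the products $H_0\cdots H_n$ with $H_j\in\A_j$. We have
$$E[H_0\cdots H_n|\F_{t_j}]=H_0\cdots H_j\,E\big[H_{j+1}E[H_{j+2}\cdots|\F_{t_{j+1}}]\,\big|\,\F_{t_j}\big],$$
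and the last factor belongs to $\A_j$. Hence the algebra $\A$ is stable under conditioning at these dates, and each of its elements has the same expectation as an element of $\A_0$. By the definition of $P_\ft$, this expectation is a linear combination, independent of the model, of quantities $E_\ft[\prod_wa_w(\xi_w)]$ with $\ft$ full.

Finally, $H$ is a limit in $L^1$, uniformly on $\M$, of a uniformly bounded sequence in $\A$. This follows by induction on the construction of $H$. One reduces $\varphi$ to products and approximates each continuous function by polynomials on a cube.\End

\begin{Theorem}\label{Tred}{\em (Reduction)}
Suppose that $\M$ is tight and uniformly separating. Let $d\ge1$, $\psi\in C_b([0,T]^d\times\C)$ and $\eps>0$. There exist Bermudan values $b_1,\dots,b_m$ and real numbers $c_1,\dots,c_m$ such that
$$\sup_{M\in\M}\Big|v_\psi(M)-\sum_{i=1}^mc_ib_i(M)\Big|\le\eps .$$
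The same holds with the expectation of any adapted function in place of $v_\psi$.
\end{Theorem}

\Proof Combine Lemma \ref{Lad} and Proposition \ref{Pgen}.\End

\begin{Theorem}\label{Tid}{\em (Identification)}
Let $M$ be a separating model. Let $M'$ be any model such that $u_f(M')=u_f(M)$ for all $f\in C_b([0,T]\times\X)$. Then $M$ and $M'$ have the same adapted distribution, and $v_\psi(M')=v_\psi(M)$ for all $d$ and all $\psi\in C_b([0,T]^d\times\C)$.
\end{Theorem}

\Proof By Theorem \ref{Ttr}, the two models have the same traces. Consider the tree whose root, at date $s$, has two children, each continued by a single line through finitely many dates of $[t,T]$. No other tree has the same types. The minimum over these dates of the distance between the two particles is invariant under all bijections $\pi$. Hence it has the same law in both models.

By continuity of the paths, $\min_{[t,T]}\rho(X,X')$ also has the same law under $P_s$ in both models. So $M'$ is separating, and $\{M,M'\}$ is tight and uniformly separating. We conclude by Theorem \ref{Tred} and Lemma \ref{LAB}.\End

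\subsection{Failure of the reduction without separation}

In the first example the process never stays constant, but its copies can meet at a fixed date. Rewards of the form $f(t,X_t)$ then fail to distinguish a rotation from a reflection.

\begin{Proposition}
There are two models, in which $X$ is a real continuous martingale with no interval of constancy, that have the same American values but different double stopping values for a bounded continuous reward $\psi(\tau_1,\tau_2,X_{\tau_1},X_{\tau_2})$.
\end{Proposition}

\Proof Take $T=3$ and a Brownian motion $W$. An independent matrix $\Theta$, with rows $\theta_{1}$ and $\theta_{-1}$, is revealed at time $0$. It is uniform on the rotations of the plane in the first model, and uniform on the reflections in the second. For $t\le2$ put
$$X_t=E[\,{\rm sign}(W_1)+{\rm sign}(W_2-W_1)\,|\,W_u,\ u\le t\,].$$
A variable $\zeta\in\{1,2,3\}$ is drawn and revealed at time $2$. If $X_2\ne0$, then $\zeta=1$. If $X_2=0$, then $\zeta=l$ with conditional probability $(1+\langle\theta_{X_1},e_l\rangle)/3$, where $e_1,e_2,e_3$ are unit vectors of the plane with sum zero. For $t\ge2$ put $X_t=X_2+\zeta(W_t-W_2)$.

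Fix $f$. The Snell envelope of $f(t,X_t)$ at time $2$ is a function $w(X_2,\zeta)$, the same in both models. On $\{X_2=0\}$, its conditional expectation given $\F_{2-}$ is a constant plus $\langle\theta_{X_1},y\rangle$, where $y=\frac13\sum_lw(0,l)e_l$. Since $\{\tau\ge2\}\in\F_{2-}$, the value given $\Theta$ is a function of $\Theta y$, again the same in both models. In both, $\Theta y$ is uniform on the circle of radius $|y|$. Hence the American values agree.

The five Gaussian laws of $X_3$ given $(X_2,\zeta)$ are linearly independent. So there is $g\in C_b(\R^2)$ such that $E[g(X_1,X_3)|\F_2]$ vanishes on $\{X_2\ne0\}$ and, on $\{X_2=0\}$, equals the first coordinate of $8e_\zeta$ if $X_1=1$ and the second if $X_1=-1$. Then
$$E[g(X_1,X_3)|\F_0]={\rm tr}\,\Theta.$$
Consider the reward
$$(\tau_1\wedge1)\,g(X_{\tau_1},X_{\tau_2})-K\big({\rm dist}(\tau_1,\{0,1\})+3-\tau_2\big).$$
Taking $\tau_1\in\{0,1\}$ and $\tau_2=3$ shows that its value is at least $E[({\rm tr}\,\Theta)^+]$. As $K\to\infty$, the expression multiplied by $K$ tends to $0$ in $L^1$ for nearly optimal pairs. Since $\{\tau_1>h\}\in\F_h$, the limit of the value is at most $E\big[E[g(X_1,X_3)|\F_h]^+\big]$ for every $h\in\,]0,1[$. The limit is therefore $E[({\rm tr}\,\Theta)^+]$. This is $2/\pi$ for rotations and $0$ for reflections.\End

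When $X$ may stay constant for a while, each additional stopping time gives new information, even if path-dependent rewards are allowed.

\begin{Theorem}
For every $d\ge0$ there are two models, in which $X$ is a real continuous martingale, that have the same $v_\psi$ for all rewards with at most $d$ stopping times, but not for some reward with $d+1$ stopping times. The latter depends on $X$ only up to the last exercise time.
\end{Theorem}

\Proof Take $T=2$ and $X_t=\sigma W_{(t-1)^+}$. The variable $\sigma\in\{1,2\}$ is known by time $1$, and $W$ is a Brownian motion independent of $\F_1$. Before time $1$, the filtration grows at finitely many dates. We construct by induction two models $M^0,M^1$ and a date $a\in\,]0,1[$ before which both filtrations are trivial. The distinguishing reward, with exercise restricted to $[a,T]$, has value $i$ in $M^i$ after an affine normalization.

\Step1 Let $d=0$, so that the models only need to have the same law. Let $\sigma$ be uniform, revealed at time $1$ in $M^0$ and at time $a=1/4$ in $M^1$. Put $w_\sigma=\sup_{\tau\le1}E[(\sigma W_\tau)^2\wedge1]$, so that $w_1<w_2$. Let $\kappa$ rise continuously from $0$ to $1$ on $[1/4,1/2]$. The reward $\kappa(t)\big(X_t^2\wedge1-(w_1+w_2)/2\big)$ has value $0$ in $M^0$ and a positive value in $M^1$.

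\Step2 Suppose that $M^0,M^1$ agree for $d-1$ stopping times and are distinguished by a reward $\psi$ with $d$ stopping times. For $i,j\in\{0,1\}$, define a law on $[0,1]$ by
$$\nu_{ij}=\tfrac{1-i}2\,\delta_{1/4}+\tfrac i4(\delta_0+\delta_{1/2})+\tfrac{1-j}2\,\delta_{3/4}+\tfrac j4(\delta_{1/2}+\delta_1).$$
Take $0<a_1<a_2<a$. At $a_1$, reveal $(i,j)$. Here $i$ is a fair coin, with $j=i$ in the first new model and $j=1-i$ in the second. At $a_2$, reveal $p$ with law $\nu_{ij}$. At $a$, reveal a Bernoulli variable $\zeta$ of parameter $p$, and follow $M^\zeta$ from then on.

Consider any reward with $d$ stopping times. If a right is used before $a$, at most $d-1$ rights remain at $a$, and the continuation value does not depend on $\zeta$. The value of a first exercise at a time $s<a$ is therefore deterministic. If no right is used before $a$, the continuation value is a number $z_\zeta$. So the value is
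$$c_0\vee E\Big[c_1\vee\int c_2\vee\big((1-p)z_0+pz_1\big)\,\nu_{ij}(dp)\Big],$$
with the same constants in both new models. The inner integrand is affine on $[0,1/2]$ or on $[1/2,1]$. Its integral thus depends on $j$ alone or on $i$ alone, and the two values agree.

\Step3 Let $\ell$ rise continuously from $0$ to $1$ inside $]a_1,a_2[$, and let $\kappa$ do so inside $]a_2,a[$. Consider the reward with $d+1$ stopping times
$$\frac{1-\ell(\tau_0)}4+(1-\kappa(\tau_1))\Big(\frac14+\frac{\ell(\tau_0)}2\Big)+\kappa(\tau_1)\,\psi(\tau_1\vee a,\dots,\tau_d\vee a,X).$$
The number $\ell(\tau_0)$ is chosen knowing only $(i,j)$, and $\kappa(\tau_1)$ is chosen knowing only $(i,j,p)$. The value is therefore
$$E\max_{0\le\ell\le1}\Big[\frac{1-\ell}4+\int\Big(\frac14+\frac\ell2\Big)\vee p\ \nu_{ij}(dp)\Big]=\frac34+\frac{E[i\vee j]}{16},$$
since by convexity the maximum is attained at $\ell=0$ or $\ell=1$. This differs in the two new models. No exercise before $a_1$ is needed, so the induction continues with $a_1$ in place of $a$.\End

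\section{Examples: an exchange option and stochastic volatility}

\begin{Definition}
A continuous adapted process $S$ in $\R^k$ is a {\em regular It\^o process} if $S=B+N$, where $B$ is adapted with Lipschitz paths and $N$ is a continuous local martingale with $d\langle N\rangle_t=c_t\,dt$. The matrix $c_t$ is positive definite for all $t$, and its paths are $\alpha$-H\"older for some $\alpha\in\,]0,1]$. The Lipschitz, ellipticity and H\"older constants may be random.
\end{Definition}

The next lemma is a non-Markov form of the classical fact that points are polar for planar elliptic operators with H\"older coefficients (see \cite{GS}).

\begin{Lemma}\label{Lpol}
A regular It\^o process $Z$ in $\R^2$, defined on $[s,T]$, a.s. does not vanish on $]s,T]$.
\end{Lemma}

\Proof By the occupation times formula for the first coordinate, the open set $\{t:Z_t\neq0\}$ is dense. It is thus enough to show, for each rational $r$, that $Z$ does not reach $0$ after $r$ on $\{Z_r\ne0\}$.

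Put $\beta=2+\alpha$ and fix $\gamma\in\,]1/\beta,1/2[$. By localization, we work up to a stopping time before which a constant $K$ bounds $|Z|$, $|c|$, $|c^{-1}|$, $|B'|$, the $\alpha$-H\"older constant of $c$ and the $\gamma$-H\"older constant of $Z$. We may also assume $|Z_r|\ge1/K$. Until $Z$ vanishes, define an adapted matrix process $A$ by
$$A'_t=|Z_t|^{-\beta}(c_t-A_t),\qquad A_r=c_r .$$
The matrix $A_t$ is an average of past values of $c$, so $|A|\le K$ and $|A^{-1}|\le K$.

Put $\delta=|Z_t|$ and $h=\delta^{1/\gamma}$. On $[(t-h)\vee r,t]$ we have $|Z|\le(1+K)\delta$. The times before $t-h$ thus have weight at most $\exp(-(1+K)^{-\beta}\delta^{1/\gamma-\beta})$ in the average. Since $2<1/\gamma<\beta$, both this weight and $h^\alpha$ are $O(\delta^{2\alpha})$. Hence
$$c_t-A_t=O(\delta^{2\alpha}),\qquad A'_t=O(\delta^{\alpha-2}).$$
Let $q=Z^\top A^{-1}Z$ and $y=\log q$. By It\^o's formula, the drift of $y$ is
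$$\frac{{\rm tr}(A^{-1}c)}q-\frac{2Z^\top A^{-1}cA^{-1}Z}{q^2}+\frac{2Z^\top A^{-1}B'}q-\frac{Z^\top A^{-1}A'A^{-1}Z}q .$$
The first two terms cancel when $c=A$, because the dimension is two. So the drift is $O(\delta^{\alpha-2})$, while $d\langle y\rangle/dt$ is bounded below by a positive multiple of $\delta^{-2}$. The drift is therefore at most $Ce^{\alpha y/2}\,d\langle y\rangle/dt$ in absolute value.

Choose $\varphi$ with $\varphi'(y)=-\exp\big(4Ce^{\alpha y/2}/\alpha\big)$. Then $\varphi(y)$ is a local supermartingale. It is bounded below because $y$ is bounded above, and $\varphi(y)\to+\infty$ as $y\to-\infty$. By the maximal inequality, $Z$ does not reach $0$.\End

\begin{Proposition}\label{Psep}
A model in which $X$ is a regular It\^o process of dimension $k\ge2$ is separating.
\end{Proposition}

\Proof Let $Q_\omega$ be the conditional law of $(X,B,c)$ given $\F_s$. After localization, the martingale properties on $[s,T]$ are expressed by countably many identities. So for a.e. $\omega$, $X$ is a regular It\^o process on $[s,T]$ under $Q_\omega$, in the canonical filtration. Under $Q_\omega\otimes Q_\omega$, the difference $X-X'$ is a regular It\^o process with covariance $c+c'$. Apply Lemma \ref{Lpol} to its first two coordinates.\End

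\subsection{The exchange option}

Fix $k\ge2$, $x\in\,]0,\infty[^k$, $K\ge1$ and $\alpha\in\,]0,1]$. Let $\M$ be the family of all models such that $X_0=x$ and $dX^i=X^i\,dN^i$, where $N$ is a continuous martingale with $d\langle N\rangle_t=c_t\,dt$ and
$$K^{-1}I\le c_t\le KI,\qquad |c_t-c_s|\le K|t-s|^\alpha .$$
The covariance may depend on the past and on any other information in the filtration. For large $K$, this family contains the Black--Scholes market of \cite{KQR1}.

\begin{Theorem}\label{Tex}
The family $\M$ is tight and uniformly separating, so Theorems \ref{Tred} and \ref{Tid} apply to it. Moreover, for each $\eps>0$, there is a fixed finite linear combination of Bermudan values that is within $\eps$ of
$$\sup_{\tau_1,\tau_2}E[(X^1_{\tau_1}-X^2_{\tau_2})^+]$$
in every model of $\M$.
\end{Theorem}

\Proof Tightness follows from the bound on $c$. Fix $s<t$ and $R>0$. Let $\mathcal K$ be the set of laws on $[s,T]$ of pairs $(X,c)$ satisfying the above dynamics and bounds, with $|\log X^i_s|\le R$ for all $i$. This set is tight. It is closed, because the bounds on $c$ and the martingale properties of $N$ and $NN^\top-\int c\,dt$ pass to weak limits. On the compact set $\mathcal K$, the functions
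$$Q\mapsto Q\otimes Q\Big(\min_{[t,T]}|X-X'|\le\eta\Big)$$
are upper semicontinuous. By Lemma \ref{Lpol} they decrease to $0$ as $\eta\downarrow0$, hence uniformly by Dini's theorem.

The conditional law of $(X,c)$ given $\F_s$ belongs to $\mathcal K$ outside an event whose probability tends to $0$ as $R\to\infty$, uniformly on $\M$. This proves uniform separation.

Finally, $\sup_tX^1_t$ is bounded in $L^2$ on $\M$. The exchange reward can thus be truncated with a uniformly small error, and Theorem \ref{Tred} applies.\End

\subsection{One asset with stochastic volatility}

On the line the copies do collide. Their volatilities, which can be read from the traces, may still tell them apart.

\begin{Theorem}\label{Tsv}
Let $M$ be a model in which $X$ is real valued, $d\langle X\rangle_t=V_t\,dt$, and $(X,V)$ is a regular It\^o process in $\R^2$. Then every model $M'$ with the same values $\sup_\tau E[f(\tau,X_\tau)]$, $f\in C_b([0,T]\times\R)$, has the same adapted distribution as $M$.
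\end{Theorem}

\Proof \Step1 We show that $M$ is diffuse. As in Proposition \ref{Psep}, the difference $Z$ of an $s$-pair is conditionally a real regular It\^o process. Write $dZ=dB+\sqrt c\,dW$. For $t>s$,
$$\big(Z_t-Z_u-\sqrt{c_u}\,(W_t-W_u)\big)/\sqrt{t-u}\longrightarrow0\quad\text{in probability as }u\uparrow t.$$
Conditioning at time $u$ and letting $u\uparrow t$ gives $P(Z_t=0)\le E[1\wedge(\eps/\sqrt{c_t})]$ for every $\eps>0$. Hence $P(Z_t=0)=0$.

By Theorem \ref{Ttr}, the two models have the same traces. The trees reduced to a line show that $X$ has the same law in both. The path $V$ is a measurable function of the path $X$, and we define $V$ in $M'$ by the same function. For $0<h<t$, the variable $V_t$ is a limit in probability of continuous functions of finitely many values of $X$ on $]t-h,t]$, namely realized variances. In particular $V$ is adapted in $M'$.

\Step2 We show that the traces of $(X,V)$ agree when $t_0>0$. Fix a tree $\ft$, a function $\Phi\in C_b((\R^2)^\ft)$ and $\eps>0$. Both models are diffuse. We can therefore choose $\eta$ such that, under each $P_\fs$ occurring in $\Tr_\ft$, the $X$-positions within each generation are at least $5\eta$ apart with probability at least $1-\eps$. Next choose $h$, smaller than $t_0$ and than the gaps between dates, such that with probability at least $1-\eps$ the path $X$ oscillates by at most $\eta$ on every interval of length $h$.

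Insert finitely many dates in each $]t_j-h,t_j[$, and call the new tree $\tilde\ft$. Each original vertex now has its own chain of inserted ancestors. Let $\tilde\Phi$ be $\Phi$ with each $V$-coordinate replaced by its approximation computed along this chain. Choose a continuous function $\chi$ with values in $[0,1]$ as follows. It equals $1$ if the original vertices of each generation are at least $5\eta$ apart and each is within $\eta$ of all the vertices of its chain. It vanishes unless these distances are respectively more than $4\eta$ and less than $2\eta$.

Given the positions, a bijection $\pi$ between original vertices has at most one extension to the inserted ones with $\chi\ne0$. Indeed, an inserted vertex is then at distance less than $2\eta$ from at most one original vertex of the corresponding generation. Outside an event of probability $O(\eps)$, the extension that follows the true chains has $\chi=1$.

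So in both models, $\Tr_{\tilde\ft}(\tilde\Phi\chi)$ differs from the trace $\Tr_\ft(\Phi)$ of $(X,V)$ by $O(\eps)$, plus the error of the approximations of $V$. The constant depends only on $\ft$ and $\Phi$, and the second error can be made arbitrarily small. This proves the claim.

\Step3 By the converse part of the proof of Theorem \ref{Ttr}, the Bermudan values of $(X,V)$ with $t_0>0$ agree. Rounding up stopping times shows that its American values agree. We conclude by Proposition \ref{Psep} and Theorem \ref{Tid}, applied to $(X,V)$.\End

\begin{Remark}
Theorem \ref{Tsv} covers the Heston model under the Feller condition and the lognormal SABR model, for positive initial data, positive volatility of volatility and correlation in $]-1,1[$. The competing model $M'$ is only assumed to have continuous paths.
\end{Remark}

\end{document}
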